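# A sharp tail condition for the timing of impulses in the SQH-KL scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic Hamiltonian scheme with Kullback-Leibler augmentation (SQH-KL) and a quadratic descent test is analysed for nonconvex optimal control problems in which one nonnegative, unbounded control enters the dynamics affinely. Let $\Lambda$ be the logarithmic Laplace transform of the initial density. It is proved that the scheme has, for every problem of this class, an accumulation point satisfying the balance law for the Hamiltonian, which fixes the times of impulses, if and only if $\int^\infty \mathrm d\theta/\Lambda(\theta)=\infty$. The borderline is doubly exponential decay. Under this condition, if the mean controls converge, every accumulation point also satisfies the maximum condition outside its jumps. It does so inside the jumps under a monotonicity hypothesis that covers linear-quadratic problems. If the condition fails, as it does for Gaussian densities, impulses can remain pinned at non-optimal times. For a family of double integrator problems, no initial density gives an algebraic rate throughout the family if the penalisation weight is bounded below, whereas the adaptive weight and a suitable density do.

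**Mathematics Subject Classification.** 49J15, 49K15, 49M05, 49N25, 65K10.

**Keywords and phrases:** Young measure, concentration, impulsive control, Pontryagin maximum principle, sequential quadratic Hamiltonian method, Kullback-Leibler divergence.

## 1. Introduction

A minimising sequence of controls can fail to converge by oscillating or by concentrating. Oscillations are described by Young measures. Concentrations require the measures of DiPerna and Majda [9] or, when the state jumps with the control, a completion of the graph of the state [5, 14, 15, 17]. The Pontryagin maximum principle (PMP) then contains a balance law for the Hamiltonian, which says that nothing is gained, to first order, by moving an impulse in time. For bounded controls, this law follows from the pointwise maximisation of the Hamiltonian. For impulses, it is an independent condition.

This distinction matters for successive approximations schemes [13, 16] and for the sequential quadratic Hamiltonian (SQH) method [4], which update the control at each fixed time and never transport it. Annunziato and Borzì [2] extended the SQH method to Young measures by means of the Kullback-Leibler (KL) divergence. They proved that a step with a large penalisation weight reduces the cost. They also presented the SQH-KL scheme as a solver for problems with concentration effects, on the evidence of a convex example with controls truncated to $[0,20]$. The purpose of this paper is to determine when the scheme places impulses correctly if convexity and the truncation are removed.

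The answer depends on the initial density $\rho$. For problems with one nonnegative control that enters the dynamics affinely, and with a quadratic descent test, the decisive condition is of Osgood type:

$$\int_1^\infty\frac{\mathrm d\theta}{\Lambda(\theta)}=\infty,\qquad \Lambda(\theta):=\log\int_0^\infty e^{\theta v}\rho(v)\,\mathrm dv. \tag{1.1}$$

It fails for $\rho\propto\exp(-v^\alpha)$ with any $\alpha>1$. For $\rho\propto\exp(-\exp(v^\alpha))$, the function $\Lambda$ grows like $\theta(\log\theta)^{1/\alpha}$, so (1.1) holds exactly when $\alpha\ge1$.

We prove that (1.1) is necessary and sufficient for the scheme to have, for every problem, an accumulation point that satisfies the balance law. If (1.1) holds and the mean controls converge, we obtain the remaining PMP conditions as well, subject to a monotonicity hypothesis inside the jumps. If (1.1) fails, an impulse may sharpen so quickly that it stops moving before it reaches its optimal time.

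The closest earlier work treats updates of this kind as mirror descent. Kerimkulov, Šiška, Szpruch and Zhang [12] prove descent for measure-valued controls and, under convexity, convergence rates relative to controls at finite divergence. Feng and Lu [10] study the deterministic case with regular controls. Chizat [7] considers convex functionals of measures, including those with atomic minimisers, and finds that the divergence determines the rate. In our nonconvex setting, it also determines whether the limit is correct. Spurious stationary points of mirror descent are discussed in [6], and nonconvergence of a related method in [1]. In finite dimensions, a known averaging argument shows that a convergent sequence of such updates has a Karush-Kuhn-Tucker limit; see, *e.g.*, [3]. We use this argument in Section 6, but it does not yield the balance law. The moment methods of [8, 11] treat concentrations for polynomial data by a different route, based on semidefinite programming.

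In Sections 2 and 3, the problems and their optimality conditions are formulated. Section 4 specifies the scheme, and Section 5 derives the main estimate, an inequality of Cramér-Rao type for translations in time. Section 6 proves the sufficiency of (1.1). Section 7 describes the pinning of impulses when (1.1) fails. In Section 8, a double integrator problem gives necessity and rates. Section 9 concludes.

## 2. Young measures and unbounded controls

Let $K_{ad}=[0,\infty)$. A relaxed control is a measurable family $\nu=(\nu_x)_{x\in[a,b]}$ of probability measures on $K_{ad}$ whose mean $u(x)=\int v\,\mathrm d\nu_x(v)$ is integrable. With $y(x)\in\mathbb R^n$, we consider

$$\begin{aligned}&\min J(\nu):=\int_a^b\Big(\ell_0(x,y)+u\,\ell_1(x,y)+\int g\,\mathrm d\nu_x\Big)\mathrm dx+\varphi(y(b))\\&\text{s.t.}\quad y'=f_0(x,y)+u\,f_1(x,y),\qquad y(a)=y_a.\end{aligned}\tag{2.1}$$

**Assumption 2.1.** The functions $f_i,\ell_i,\varphi$ are of class $C^2$, and $|f_i(x,y)|\le C(1+|y|)$. The function $g$ is continuous and $g(v)/v\to0$ as $v\to\infty$. The mass $\|u\|_1$ is bounded on every sublevel set of $J$.

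This assumption is in force throughout. It implies that $J$ is bounded below. A linear part of the cost of the control can be included in $\ell_1$, and nonconvex functions $g$ allow oscillations. The letters $c$ and $C$ denote positive constants that may change from line to line.

We describe limits by the usual space-time extension [5, 14, 17]. A *generalised control* is a measurable family $(\mu_\xi)_{\xi\in[0,\Xi]}$ of probability measures on the compact set $[0,\infty]$ such that the solution of

$$\dot x=\int\frac{\mathrm d\mu_\xi(v)}{1+v},\qquad x(0)=a,$$

satisfies $x(\Xi)=b$. A dot denotes $\mathrm d/\mathrm d\xi$. The state and the cost are given by

$$\dot y=\dot x f_0+(1-\dot x)f_1,\qquad J=\int_0^\Xi\Big(\dot x\ell_0+(1-\dot x)\ell_1+\int\frac{g(v)}{1+v}\,\mathrm d\mu_\xi\Big)\mathrm d\xi+\varphi(y(\Xi)).$$

A relaxed control becomes a generalised control with the same cost through

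$$\xi(x)=x-a+\int_a^xu,\qquad \mathrm d\mu_{\xi(x)}(v)=\frac{1+v}{1+u(x)}\,\mathrm d\nu_x(v).\tag{2.2}$$

The image of $(1-\dot x)\,\mathrm d\xi$ under $x(\cdot)$ is a measure on $[a,b]$, called the *mean control*. In the case (2.2), it equals $u\,\mathrm dx$. Its atoms, or *impulses*, correspond to the maximal intervals on which $x(\cdot)$ is constant, which we call *jumps*. On a jump, $\mu_\xi=\delta_\infty$.

Accumulation points are understood in the sense that $\Xi_k\to\Xi$ and $\mu^k_\xi\,\mathrm d\xi\rightharpoonup\mu_\xi\,\mathrm d\xi$. Every sequence of bounded mass has one. By the theorems of Arzelà-Ascoli and Grönwall, the states then converge uniformly in $\xi$, and the costs converge. The mean control determines $\Xi$, $x(\cdot)$ and $y(\cdot)$, and these depend continuously on it in the weak* topology. If $g=0$, the same is true of $J$.

## 3. The maximum principle

Put $z=(x,y,p)$ and $H_i(z)=p\cdot f_i(x,y)-\ell_i(x,y)$. The Hamilton-Pontryagin function is

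$$H(z,v)=H_0(z)+vH_1(z)-g(v).$$

With $X_0=(1,\partial_pH_0,-\partial_yH_0)$ and $X_1=(0,\partial_pH_1,-\partial_yH_1)$, the state and adjoint equations read

$$\dot z=\dot xX_0+(1-\dot x)X_1,\qquad y(0)=y_a,\qquad p(\Xi)=-\nabla\varphi(y(\Xi)).$$

We define

$$\omega:=X_0H_1,\qquad E(\xi):=\int_0^\xi\big(\dot x\,\partial_xH_0+(1-\dot x)\,\partial_xH_1\big).$$

Like the state, $p$ and $E$ depend continuously on the mean control. Since $X_1H_1=0$, $X_0H_0=\partial_xH_0$ and $X_1H_0=\partial_xH_1-\omega$, we have

$$\dot H_1=\dot x\,\omega,\qquad \dot E-\dot H_0=(1-\dot x)\,\omega.\tag{3.1}$$

In particular, $H_1$ is constant on jumps. It therefore defines a function $S(x)$ on $[a,b]$, the *switching function*, with $S'=\omega$ almost everywhere.

For a constant $e$, let

$$G(\xi,v):=\frac{H(z(\xi),v)-E(\xi)-e}{1+v},\qquad G(\xi,\infty):=H_1(z(\xi)).$$

Here $-(E+e)$ is the adjoint variable of $x$. The PMP for the extended problem states that, at a minimiser and for some $e$,

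$$\int G(\xi,v)\,\mathrm d\mu_\xi(v)=0\quad\text{for a.e. }\xi,\tag{3.2}$$

$$G(\xi,v)\le0\quad\text{for all }\xi\text{ and all }v\in[0,\infty];\tag{3.3}$$

see [14, 17]. We call (3.2) the *balance law* and (3.3) the *maximum condition*. A generalised control satisfying both is an *extremal*. If the mean control vanishes on both sides of an interior impulse, (3.1) and (3.2) give $\int\omega\,\mathrm d\xi=0$ over the jump. This is the equation for the time of the impulse.

We also need the usual expansion of the cost. For relaxed controls $\nu,\tilde\nu$ of mass at most $B$, Grönwall's inequality with the integrable weight $1+u+\tilde u$ gives $\|\tilde y-y\|_\infty\le C_B\|\tilde u-u\|_1$. Taylor's formula and the adjoint equation then yield

$$\Big|J(\tilde\nu)-J(\nu)+\int_a^b\!\!\int H(z(x),v)\,\mathrm d(\tilde\nu_x-\nu_x)\,\mathrm dx\Big|\le C_B\|\tilde u-u\|_1^2,\tag{3.4}$$

where $z$ belongs to $\nu$.

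## 4. The SQH-KL scheme

Let $\rho$ be a positive probability density on $K_{ad}$ whose transform $\Lambda$ is finite on $\mathbb R$, so that the update below can be normalised. Denote its mean by $m$. The function $\Lambda$ is convex, $\Lambda(\theta)\ge m\theta$, and $\Lambda'$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

We initialise with $\nu^0(v,x)\propto\rho(v)e^{\Theta_0(x)v}$, where $\Theta_0\in C^2[a,b]$ represents an initial guess. The choice $\Theta_0=0$ prefers no time to any other.

**Algorithm 4.1 (SQH-KL method).**

1. Choose $\epsilon>0$, $\sigma>1$, $\zeta\in(0,1)$ and $\eta>0$. Set $k=0$ and compute $z^0$ from $\nu^0$.
2. Maximise $\int H(z^k(x),v)\,\mathrm d\nu_x-\epsilon\,\mathrm{KL}(\nu_x\|\nu_x^k)$ for each $x$, that is, set
$$\nu(v,x)\propto\nu^k(v,x)\exp\big(H(z^k(x),v)/\epsilon\big).$$
3. Compute the mean $u$ and the state of $\nu$, and set $\tau=\|u-u^k\|_1$.
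4. If $J(\nu)-J(\nu^k)>-\eta\tau^2$, set $\epsilon\leftarrow\sigma\epsilon$. Otherwise set $\nu^{k+1}=\nu$, $s_k=1/\epsilon$ and $\tau_k=\tau$, compute $z^{k+1}$, and set $\epsilon\leftarrow\zeta\epsilon$, $k\leftarrow k+1$.
5. Go to 2.

The update and the adaptation of $\epsilon$ are those of [2], but the test is different. In [2], it is linear in the $L^1$ distance of successive densities. Summing that test shows that the densities converge in $L^1$, which excludes atomic limits. We use the squared test customary in SQH methods [4] and apply it to the means, which alone determine the state.

Let $J_k=J(\nu^k)$, $S_k(x)=H_1(z^k(x))$ and $t_k=\sum_{j<k}s_j$. Then

$$\nu^k(v,x)=\rho(v)\exp\big(\Theta_k(x)v-t_kg(v)-F_k(x)\big),\qquad\Theta_k=\Theta_0+\sum_{j<k}s_jS_j,\tag{4.1}$$

where $F_k$ normalises the density. For $t\in[t_k,t_{k+1}]$, we interpolate by $\Theta(t,x)=\Theta_k(x)+(t-t_k)S_k(x)$. Formula (4.1) then defines a density, its mean $u(t,x)$ and $F(t,x)$. With expectations taken for this density, and a prime denoting $\partial_x$, we have

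$$\begin{aligned}&F'=u\,\Theta',&&u'=\operatorname{Var}(v)\,\Theta',\\&\partial_tF=\mathbb E(S_kv-g),&&\partial_tu=\operatorname{Cov}(v,S_kv-g),\qquad\partial_t^2F=\operatorname{Var}(S_kv-g).\end{aligned}\tag{4.2}$$

Hence the gain of the Hamiltonian in step $k$ is

$$d_k:=\int_a^b\!\!\int H(z^k,v)\,\mathrm d(\nu^{k+1}_x-\nu^k_x)\,\mathrm dx=\int_{t_k}^{t_{k+1}}\!\!\int_a^b\operatorname{Var}(S_kv-g)\,\mathrm dx\,\mathrm dt,$$

and the Cauchy-Schwarz inequality gives

$$\tau_k^2\le d_k\int_{t_k}^{t_{k+1}}\!\!\int_a^b\operatorname{Var}(v)\,\mathrm dx\,\mathrm dt.\tag{4.3}$$

The same formulas hold for trial steps.

**Lemma 4.2.** *Each step is accepted after finitely many trials, and $t_k\to\infty$. Moreover,*

$$1+t_{k+1}\le C(1+t_k),\qquad d_k+\tau_k^2\le C(J_k-J_{k+1}).\tag{4.4}$$

*Proof.* The costs do not increase, so the masses are bounded and the $z^k$ stay in a compact set. Therefore

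$$\|S_k\|_\infty+\|S_k'\|_\infty+\|S_k''\|_1\le C,\tag{4.5}$$

because $S_k'=\omega(z^k)$ and $S_k''=X_0\omega+u^kX_1\omega$.

Fix $T$ and consider trial steps $s=1/\epsilon$ with $t_k+s\le T$. The means and variances of their densities are bounded by a constant depending on $T$. By (3.4) and (4.3), all sufficiently short steps of this kind are accepted, uniformly in $k$. This proves the first assertion. It also shows that $s_k$ would be bounded away from zero if $t_k$ were bounded, which is impossible.

The first inequality in (4.4) follows from $s_k\le s_{k-1}/\zeta$. The second follows from the test and (3.4). □

## 5. Descent and the balance of the Hamiltonian

By (4.5), we can fix $L$ such that, with $\vartheta=L(1+t)$,

$$|\Theta v-tg(v)|\le\vartheta(1+v),\qquad\|\Theta'\|_\infty+\|\Theta''\|_1\le\vartheta.$$

We introduce

$$M_k:=\frac{F_{k+1}-F_k}{s_k},\qquad r_k:=\|M_k'-u^kS_k'\|_1,\qquad w_k:=\frac1{\Lambda(2L(1+t_{k+1}))},\qquad q_k:=w_ks_k.$$

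By (4.2), $M_k+H_0(z^k)$ is the relaxed Hamiltonian averaged over step $k$. By (3.1), $r_k$ is the total variation of $M_k+H_0(z^k)-E_k$, where $E_k$ is the function $E$ of the $k$th iterate, written in the variable $x$. Thus $r_k$ measures the failure of the balance law.

**Proposition 5.1.** *For every $\rho$ as in Section 4, we have*

$$q_kr_k^2\le C(J_k-J_{k+1}).\tag{5.1}$$

*If (1.1) holds, then $\sum_kq_k=\infty$.*

*Proof.* We first bound the mean of the interpolated density $\nu$ at $(t,x)$. Jensen's inequality gives $F\ge-\vartheta(1+m)$, so that $\mathrm{KL}(\nu\|\rho)\le\vartheta(2+m+u)$. The entropy inequality $2\vartheta u\le\mathrm{KL}(\nu\|\rho)+\Lambda(2\vartheta)$ then yields

$$\vartheta\,u(t,x)\le\vartheta(2+m)+\Lambda(2\vartheta)\le C\Lambda(2\vartheta).$$

Next, we estimate the Fisher information for translations in $x$. By (4.2) and integration by parts,

$$\int_a^b\operatorname{Var}(v)\,\Theta'^2\,\mathrm dx=\int_a^bu'\Theta'\,\mathrm dx\le\|u\|_\infty\big(2\|\Theta'\|_\infty+\|\Theta''\|_1\big)\le C\Lambda(2\vartheta).\tag{5.2}$$

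Since $F_k'=u^k\Theta_k'$, we have the exact identity

$$M_k'-u^kS_k'=(u^{k+1}-u^k)\,\Theta_{k+1}'/s_k.$$

Furthermore, $|\Theta_{k+1}'(x)|\le\min_t|\Theta'(t,x)|+Cs_k$, with the minimum taken over $[t_k,t_{k+1}]$. Using (4.2), the Cauchy-Schwarz inequality and (5.2), we obtain

$$r_k\le\frac1{s_k}\int_{t_k}^{t_{k+1}}\!\!\int_a^b|\operatorname{Cov}(v,S_kv-g)|\,|\Theta'|\,\mathrm dx\,\mathrm dt+C\tau_k\le C\sqrt{d_k/q_k}+C\tau_k.$$

As $q_k\le1/(2Lm)$, inequality (5.1) follows from (4.4).

Finally, (4.4) gives $q_k\ge\int_{t_k}^{t_{k+1}}\mathrm dt/\Lambda(C(1+t))$, which proves the last assertion. □

Under (1.1), we use the weighted averages

$$\langle A_k\rangle_N:=\sum_{k<N}q_kA_k\Big/\sum_{k<N}q_k.$$

Proposition 5.1 implies $\liminf r_k=0$ and $\langle r_k\rangle_N\to0$. Since $w_k$ decreases, summation by parts gives

$$\sum_{k=i}^{N-1}w_k(A_{k+1}-A_k)\ge-w_iA_i\qquad\text{if }A_i,\dots,A_N\ge0.\tag{5.3}$$

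Applying this to $A_k=\Phi_k-\lambda t_k+C$, with $\lambda<\liminf\Phi_k/t_k$, shows that for any real sequence $\Phi_k$,

$$\liminf_{N\to\infty}\Big\langle\frac{\Phi_{k+1}-\Phi_k}{s_k}\Big\rangle_N\ge\liminf_{k\to\infty}\frac{\Phi_k}{t_k}.\tag{5.4}$$

## 6. The SQH consistency property

**Theorem 6.1.** *Let Assumption 2.1 and (1.1) hold. Then, for any $\Theta_0$ and any parameters, Algorithm 4.1 has the following properties.*

*(a) Some accumulation point satisfies the balance law (3.2).*

*(b) Suppose that the mean controls $u^k\,\mathrm dx$ converge in the weak-star sense. Then every accumulation point satisfies (3.2) and, with the same constant $e$, it satisfies (3.3) for all $\xi$ outside the interiors of the jumps.*

*(c) In case (b), condition (3.3) also holds on every jump along which $\omega(z(\xi))$ is monotone. If this is true of all jumps, every accumulation point is an extremal.*

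The hypothesis in (c) holds if $X_1\omega$ does not change sign. It also holds for linear dynamics with $\ell_0$ quadratic and $\ell_1$ affine in $y$, without any definiteness, since $X_1\omega$ then depends on $x$ only.

*Proof.* (a) Let $h_k(x)=\int H(z^k(x),v)\,\mathrm d\nu_x^k$, and let $e_k$ be the average of $h_k-E_k$ over $[a,b]$. The sequence $e_k$ is bounded. As $F$ is convex in $t$ within each step, the function $M_k+H_0(z^k)-h_k$ is nonnegative and has integral at most $d_k$. It follows that

$$\|M_k+H_0(z^k)-E_k-e_k\|_\infty\le r_k+\frac{d_k}{b-a},\tag{6.1}$$

and hence $\|h_k-E_k-e_k\|_1\le(b-a)r_k+2d_k$.

By (2.2), the last norm equals $\int|\int G_k\,\mathrm d\mu^k_\xi|\,\mathrm d\xi$, where $G_k$ is formed with $z^k,E_k,e_k$. Choose a subsequence along which $r_k\to0$ and both $e_k$ and $\mu^k$ converge. Then $G_k\to G$ uniformly. Testing with continuous functions of $\xi$ gives (3.2).

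(b) Now $\Xi_k$, $z^k$ and $E_k$ converge along the whole sequence, the last two uniformly in $\xi$. Each term on the right of

$$(b-a)e_k=\int p^k\cdot\mathrm dy^k-J_k+\varphi(y^k(b))-\int_a^bE_k\,\mathrm dx$$

converges, so $e_k\to e$. By the definition of $e_k$, every accumulation point satisfies

$$\int_0^\Xi\!\!\int G\,\mathrm d\mu_\xi\,\mathrm d\xi=0.\tag{6.2}$$

Let $x$ be $a$, $b$, or a point that is not an atom of the limiting mean control. Then $\xi_k(x)$ converges to some $\xi$. From (6.1), we obtain

$$\langle M_k(x)\rangle_N\to E(\xi)+e-H_0(z(\xi)).$$

On the other hand, $\Theta_k(x)/t_k\to H_1(z(\xi))$. Restricting the integral that defines $F_k(x)$ to small neighbourhoods of any $v\in K_{ad}$ gives

$$\liminf_k F_k(x)/t_k\ge vH_1(z(\xi))-g(v).$$

By (5.4), $G(\xi,v)\le0$. The values $\xi$ obtained in this way are dense in the complement of the interiors of the jumps. Thus (3.3) holds on that complement, including $v=\infty$ by continuity.

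Since $H_1$ is constant on jumps, $G(\xi,\infty)\le0$ for all $\xi$. On jumps, $\mu_\xi=\delta_\infty$. Hence the inner integral in (6.2) is nonpositive almost everywhere, and (3.2) follows.

(c) Let $[\xi_1,\xi_2]$ be a jump at the time $x_0$. By (3.2), $H_1=0$ on it. For finite $v$, put $W=E+e-H(z,v)$. Then $\dot W=\omega$ by (3.1), and $W\ge0$ at both ends by (b).

If $\omega$ is nonincreasing, $W$ is concave and hence nonnegative. Suppose that $\omega$ is nondecreasing. If $x_0<b$, then $S\le0=S(x_0)$ implies $\omega(z(\xi_2))=S'(x_0+)\le0$, so that $W\ge W(\xi_2)\ge0$. If $x_0=b$, then $\omega(z(\xi_1))=S'(b-)\ge0$, so that $W\ge W(\xi_1)\ge0$. □

## 7. The pinning of impulses

In this section, $g=0$ and (1.1) fails. Then $u^k=\Lambda'(\Theta_k)$ and $F_k=\Lambda(\Theta_k)$. The next lemma bounds the total distance that the right edge of a sharp peak can travel, whatever the steps $s_k$ are. Its mirror image holds for the left edge.

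**Lemma 7.1.** *Given $B,\gamma,\iota,\Delta>0$, there is $T_*$, depending only on these numbers and on $\rho$, with the following property. Let $[R_0,R_1]\subset[a,b]$ have length at least $\Delta$, and let $\|u^k\|_1\le B$ for $k_0\le k\le k_1$. Suppose that:*

*(i) $\Theta_{k_0}'\le-\gamma T$ on $[R_0,R_1]$ for some $T\ge T_*$;*

*(ii) for $k_0\le k<k_1$, we have $|S_k'|\le B$, and whenever $u^k\le\iota$ on $[R,R_1]$ with $R\in[R_0,R_0+\Delta]$, we have $S_k'\le-\gamma$ on $[R,R_1]$.*

*Put $T_k=T+t_k-t_{k_0}$. Then $u^k\le\iota$ and $\Theta_k'\le-\gamma T_k/2$ on $[R_0+\Delta,R_1]$ for $k_0\le k\le k_1$.*

*Proof.* Let $\Lambda'(\theta_-)=\iota$ and $\Gamma(\theta)=\Lambda(\theta_-+\theta)-\Lambda(\theta_-)$. Define

$$D(T):=\frac2{\gamma T}\,\Gamma^{-1}\Big(\frac{\gamma TB}2\Big).$$

This function is nonincreasing because $\Gamma^{-1}$ is concave and vanishes at zero. By Fubini's theorem, $\int^\infty\Gamma^{-1}(\lambda)\lambda^{-2}\,\mathrm d\lambda$ converges together with $\int^\infty\mathrm d\theta/\Gamma(\theta)$. Since (1.1) fails, $\int^\infty D(T)\,\mathrm dT/T<\infty$.

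Fix $Q>1$ with $\gamma-B(Q-1)\ge\gamma Q/2$, and choose $T_*$ such that $\sum_{j\ge0}D(Q^jT_*)\le\Delta$.

We use the following observation: if $\Theta_k'\le-\gamma T_k/2$ on $[R,R_1]$, then $u^k\le\iota$ on $[R+D(T_k),R_1]$. Indeed, otherwise $\Theta_k(R+D(T_k))>\theta_-$, and the mass of $u^k$ on $[R,R+D(T_k)]$ exceeds

$$\int_0^{D(T_k)}\Lambda'\big(\theta_-+\gamma T_kx/2\big)\,\mathrm dx=B.$$

Set $n_0=k_0$, and let $n_{j+1}$ be the first index with $T_{n_{j+1}}>QT_{n_j}$. Put $R^j=R_0+\sum_{i<j}D(T_{n_i})$, which is at most $R_0+\Delta$. We show by induction that, as long as $n_j\le k_1$,

$$\Theta_{n_j}'\le-\gamma T_{n_j}\quad\text{on }[R^j,R_1].\tag{7.1}$$

For $j=0$, this is (i). Assume (7.1), and let $n_j\le k<n_{j+1}$ with $k\le k_1$. On $[R^j,R_1]$,

$$\Theta_k'\le-\gamma T_{n_j}+B(Q-1)T_{n_j}\le-\gamma T_k/2.$$

By the observation, $u^k\le\iota$ on $[R^{j+1},R_1]$. These are the assertions of the lemma for this $k$. If $n_{j+1}\le k_1$, then (ii) gives $S_k'\le-\gamma$ on $[R^{j+1},R_1]$ for all these $k$. Multiplying by $s_k$ and summing proves (7.1) for $j+1$. □

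We call a mean control $\alpha_0\delta_{x_0}$, with $\alpha_0>0$ and $x_0\in(a,b)$, a *focusing impulse* if $\alpha_0$ is a strict local minimiser of $\alpha\mapsto J(\alpha\delta_{x_0})$ and its switching function satisfies, for some $\gamma>0$,

$$S(x)\le S(x_0)-2\gamma|x-x_0|,\qquad x\in[a,b].\tag{7.2}$$

The time $x_0$ is not required to be optimal, or even stationary.

**Theorem 7.2.** *Let Assumption 2.1 hold with $g=0$, and let (1.1) fail. For every focusing impulse and every weak-star neighbourhood $\mathcal N$ of it, there are $\Theta_0$ and $\eta_0$ such that Algorithm 4.1, with $\eta\ge\eta_0$ and any other parameters, keeps all mean controls in $\mathcal N$. If the impulse violates the balance law and $\mathcal N$ is small, then so does every accumulation point.*

*Proof.* By (7.2), $\omega\le-2\gamma$ at the end of the jump and $\omega\ge2\gamma$ at its beginning. We can choose $d>0$ small, then $\Delta_0\le\min(d/2,1)$, and then shrink $\mathcal N$, so that every continuous $u\in\mathcal N$, with switching function $S_u$, has the following properties.

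1. If $R\in[x_0,x_0+d]$ and $u\le1$ on $[R,x_0+d]$, then $S_u'\le-\gamma$ there. The mirror statement holds to the left of $x_0$.
2. The minimum of $S_u$ over $|x-x_0|\le2\Delta_0$ is at least its maximum over $|x-x_0|\ge d$.

For the first property, note that $\xi(x)$ lies within $2d$ of $\xi(x_0+d)$ on this interval. Hence $z(x)$ is close to the end of the jump, and $S_u'=\omega(z)$. The second property follows from (7.2), since $S_u$ is uniformly close to $S$.

Let $\mathcal S(\Delta,\kappa)$ consist of the continuous $u\ge0$ such that $|\|u\|_1-\alpha_0|\le\kappa$ and $u(x)\le\Delta$ for $|x-x_0|\ge2\Delta$. Fix $\kappa>0$ small, and then $\Delta\le\Delta_0$ small. By the continuity of $J$ and the strict minimality of $\alpha_0$, we have $\mathcal S(\Delta,2\kappa)\subset\mathcal N$, and every element of $\mathcal S(\Delta,2\kappa)\setminus\mathcal S(\Delta,\kappa)$ costs more than every element of $\mathcal S(\Delta,0)$.

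Let $B$ bound the masses and $|S_u'|$ on $\mathcal S(\Delta,2\kappa)$, and take $T_*$ from Lemma 7.1 with $\iota=\Delta$. Choose $\Theta_0$ with slope $\gamma T_*$ for $x\le x_0-\Delta$ and slope $-\gamma T_*$ for $x\ge x_0+\Delta$. Add a constant so that $\|u^0\|_1=\alpha_0$. The lemma with $k_0=k_1=0$ shows that $u^0\in\mathcal S(\Delta,0)$. Take $\eta_0>(J_0-\inf J)/\kappa^2$, which ensures $\tau_k\le\kappa$.

Suppose that $u^0,\dots,u^{k-1}\in\mathcal S(\Delta,\kappa)$. Then $|\|u^k\|_1-\alpha_0|\le2\kappa$. By property 1, Lemma 7.1 applies on $[x_0+\Delta,x_0+d]$ and on its mirror image. Thus $u^k\le\Delta$ for $2\Delta\le|x-x_0|\le d$.

By property 2 and the choice of $\Theta_0$, we have $\Theta_k(x)\le\Theta_k(x_0+2\Delta)$ for $x\ge x_0+d$, and similarly on the left. Therefore $u^k\in\mathcal S(\Delta,2\kappa)$. Since $J_k\le J_0$, we obtain $u^k\in\mathcal S(\Delta,\kappa)$, which completes the induction.

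For the last assertion, note that when $g=0$, condition (3.2) involves only the mean control. It is preserved under weak-star limits, since integrating it determines $e$ as a continuous function of that control. □

## 8. An application with one impulse

Pinning does not require a specially prepared initial guess or a large $\eta$. To show this, we modify Problem 7.4 of [2] by adding a term that depends on the state.

**Problem 8.1.** Let $\beta>0$, $V(x)=\beta(x-\tfrac14)^2$, and let $m$ be the mean of $\rho$. Consider

$$\min\int_0^1u\,(y_2+V)\,\mathrm dx+(y_1(1)-m)^2,\qquad y_1'=u,\quad y_2'=y_1,\quad y(0)=0.$$

Writing

$$Y=\int_0^1u,\qquad I=\frac12\iint|x-\tilde x|\,u(x)u(\tilde x)\,\mathrm dx\,\mathrm d\tilde x,\qquad P=\int_0^1Vu,$$

we have $J=I+P+(Y-m)^2$ and

$$S(x)=-2(Y-m)-V(x)-\int_0^1|x-\tilde x|\,u(\tilde x)\,\mathrm d\tilde x.\tag{8.1}$$

The infimum is zero, and the only optimal mean control is $m\delta_{1/4}$. However, $\alpha_0\delta_{x_0}$ with $\alpha_0=m-V(x_0)/2$ is a focusing impulse whenever $|V'(x_0)|<\alpha_0$. This holds for a whole interval of times.

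**Theorem 8.2.** *Apply Algorithm 4.1, with any parameters, to Problem 8.1.*

*(a) If (1.1) holds, then $J_k\to0$ and $u^k\,\mathrm dx\rightharpoonup m\delta_{1/4}$ for every $\beta>0$ and every $\Theta_0$.*

*(b) If (1.1) fails, there is $\beta_0>0$, depending only on $\rho$, such that the following holds for $\beta\le\beta_0$ and $\Theta_0=0$. The mean control of every accumulation point is supported in $[\frac5{16},\frac{11}{16}]$ and has mass at least $m/2$. No accumulation point satisfies the balance law.*

*Proof.* (a) By (8.1), $\int(x-\frac14)S_k'u^k\,\mathrm dx=-I_k-2P_k$. Multiplying $M_k'-u^kS_k'$ by $x-\frac14$ and integrating gives

$$\Big|I_k+2P_k-\int_0^1M_k\,\mathrm dx+\tfrac14M_k(0)+\tfrac34M_k(1)\Big|\le r_k.\tag{8.2}$$

Let $\bar\Theta_k=\max(0,\max_x\Theta_k)$. If $\bar\Theta_k>0$, then $\Theta_k\ge\bar\Theta_k/2$ on an interval of length at least $c\bar\Theta_k/(1+t_k)$. The bound on the mass yields

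$$\bar\Theta_k\,\Lambda'(\bar\Theta_k/2)\le C(1+t_k),\tag{8.3}$$

so $\bar\Theta_k=o(t_k)$. Since $\Lambda(\theta)\le\theta\Lambda'(\theta)$, we also have

$$F_k\ge\Lambda(-C(1+t_k))=-o(t_k),\qquad\int_0^1F_k\,\mathrm dx\le Y_k\bar\Theta_k=o(t_k).\tag{8.4}$$

By (5.4), the averages of $\int M_k$ tend to zero, those of $M_k(0)$ and $M_k(1)$ have nonnegative lower limits, and those of $S_k(\frac14)$ have a nonpositive upper limit. Thus (8.2) gives $\langle I_k+2P_k\rangle_N\to0$.

Next, (8.1) implies

$$2(Y_k-m)^2=mS_k(\tfrac14)-\int S_ku^k-P_k-2I_k+m\int|x-\tfrac14|\,u^k.$$

Here $|\int S_ku^k-\int M_k|\le d_k$, and the last integral is at most $(Y_kP_k/\beta)^{1/2}$. Hence $\langle(Y_k-m)^2\rangle_N\to0$. As $J_k$ is monotone, $J_k\to0$, and the convergence of the means follows.

(b) For $\beta\le m/20$, we have $J_0\le m^2/6+\beta m<m^2/4$. Therefore $m/2\le Y_k\le3m/2$, $|S_k|\le3m$ and $|S_k'|\le2m$, where

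$$S_k'(x)=-V'(x)-\int_0^xu^k+\int_x^1u^k.\tag{8.5}$$

Take $T_*$ from Lemma 7.1 with $B=2m$, $\gamma=m/10$, $\iota=m/8$ and $\Delta=1/16$. By (8.5), hypothesis (ii) of the lemma holds on $[\frac58,1]$.

To verify (i), let $A_k=\|u^k-u^k(1-\cdot)\|_\infty$. By (8.1), $|S_k(x)-S_k(1-x)|\le\beta+A_k$. For $t_k\le T_*$, it follows that

$$A_k\le C_*\sum_{j<k}s_j(\beta+A_j),\qquad C_*=\max_{|\theta|\le3mT_*}\Lambda''(\theta),$$

and hence $\beta+A_k\le\beta e^{C_*T_*}$.

Each $S_j$ is concave, so $u^k$ is unimodal. The function $\tilde u=\min(u^k,u^k(1-\cdot))$ is then symmetric and unimodal. For $x\ge\frac58$,

$$\int_0^x\tilde u-\int_x^1\tilde u=\int_{1-x}^x\tilde u\ge\frac14\int_0^1\tilde u.$$

Consequently, $S_k'(x)\le-m/8+2(\beta+A_k)\le-\gamma$ if $\beta_0$ is small. Thus (i) holds with $T=t_{k_0}$, where $k_0$ is the first index with $t_{k_0}>T_*$.

For all $k\ge k_0$, the lemma gives $u^k\le\iota$ and $\Theta_k'\le-\gamma t_k/2$ on $[\frac{11}{16},1]$. Hence $u^k\to0$ locally uniformly on $(\frac{11}{16},1]$. The same argument applies on $[0,\frac5{16})$.

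An accumulation point therefore has $\mu_\xi=\delta_0$ near both ends. If it satisfied (3.2), then $E-H_0$ would take the same value at both ends. By (3.1) and (8.5), along the corresponding subsequence,

$$0=\lim\int_0^1u^kS_k'\,\mathrm dx=-\lim\int_0^1V'u^k\,\mathrm dx\le-\frac{\beta m}{16},$$

a contradiction. □

Theorems 6.1 and 8.2 give the announced characterisation.

**Corollary 8.3.** *For a positive density $\rho$ on $[0,\infty)$ with $\Lambda$ finite, the following are equivalent:*

1. *Condition (1.1) holds.*
2. *For every problem satisfying Assumption 2.1, every run of Algorithm 4.1 has an accumulation point that satisfies the balance law.*
3. *For every $\beta>0$, every run of Algorithm 4.1 with $\Theta_0=0$ is a minimising sequence for Problem 8.1.*

Finally, we show that the adaptation of $\epsilon$ is essential for efficiency.

**Theorem 8.4.** *Consider Problem 8.1 with $\Theta_0=0$.*

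*(a) If (1.1) holds and the accepted weights are bounded below by a positive constant, then $J_k=O((\log k)^{-1-\alpha})$ is false for every $\alpha>0$.*

*(b) If $\rho\propto\exp(-e^{v^2})$, then Algorithm 4.1 gives $J_k=O(k^{-1/4})$ for every $\beta>0$.*

Part (a) and Theorem 8.2(b) use only the update formula, the monotonicity of the cost and $t_k\to\infty$. They therefore apply also to variants that impose a lower bound on $\epsilon$. For these variants, no density gives an algebraic rate for all $\beta$.

*Proof.* (a) For every $x$, we have $\int|x-\tilde x|u(\tilde x)\,\mathrm d\tilde x\ge Y^2/(4\|u\|_\infty)$. If $J_k\to0$, it follows that $J_k\ge c/\|u^k\|_\infty$ for large $k$. Since $t_k\le Ck$,

$$\|u^k\|_\infty\le\Lambda'(Ck)\le\Lambda(2Ck)/(Ck).$$

The stated rate would imply $\Lambda(2Ck)\ge ck(\log k)^{1+\alpha}$, contrary to (1.1).

(b) Put $\psi(v)=e^{v^2}$. For large $\theta$, the density proportional to $e^{\theta v-\psi(v)}$ has its mode where $\psi'=\theta$, and $\psi''\ge\psi'$ everywhere. Laplace's method gives $\Lambda'(\theta)\sim(\log\theta)^{1/2}$ and $\Lambda''(\theta)=O(1/\theta)$ as $\theta\to\infty$. As $\rho$ decreases, $\Lambda'(\theta)\le1/|\theta|$ for $\theta<0$. In particular, (1.1) holds. In what follows, $k$ is large and $U_k=(\log t_k)^{1/2}$.

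We first show that $J_k\le C/U_k$. By Theorem 8.2(a), $S_k(0)$ and $S_k(1)$ have negative limits, so $|M_k(0)|+|M_k(1)|\le C/t_k$. Combining (8.2) with

$$\int M_k=-2(Y_k-m)Y_k-P_k-2I_k+O(d_k)$$

bounds $|Y_k-m|$ by $C(I_k+P_k+r_k+d_k+1/t_k)$. Using (8.2) again, we obtain

$$cJ_k\le\int_0^1M_k\,\mathrm dx+C(r_k+d_k+1/t_k).\tag{8.6}$$

Consider the block of indices with $2^j\le U_k<2^{j+1}$, and let $J^{(j)}$ be its first cost. Since $q_k$ is comparable to $s_k/(t_kU_k)$, the sum of the $q_k$ over this block is comparable to $2^j$. By (8.3) and (8.4), $|\int F_k|\le Ct_k/U_k$. Applying (5.3) to $C2^{-j}t_k-\int F_k$ shows that the sum of $q_k\int M_k$ over the block is at most $C$. By (5.1), the sum of $q_kr_k$ is at most $C(2^jJ^{(j)})^{1/2}$. The series $\sum q_k(d_k+1/t_k)$ converges. Hence (8.6) yields

$$2^{j+1}J^{(j+1)}\le C+C\big(2^jJ^{(j)}\big)^{1/2}.$$

Thus $2^jJ^{(j)}$ is bounded, as required.

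Next, we show that trial steps $s\le ct_k/U_k^2$ are accepted if $c$ is small. The interval $\{u^k\ge m/4\}$ has length at least $c/U_k$, and $\Theta_k''\le-2\beta t_k$. Hence $\max\Theta_k$ is at least a constant multiple of $t_k/U_k^2$. Along such a trial step, we still have $\Theta''\le-2\beta t_k$, and $h:=\max\Theta$ satisfies $ct_k/U_k^2\le h\le Ct_k$.

On $\{\Theta\ge h/2\}$, we have $\Lambda''(\Theta)\le CU_k^2/t_k$. The complement consists of at most two intervals, on which strong concavity gives $\Theta'^2\ge2\beta t_kh$. Changing variables on these intervals, we obtain

$$\int_0^1\Lambda''(\Theta)\,\mathrm dx\le\frac{CU_k^2}{t_k}+\frac{2\Lambda'(h)}{(2\beta t_kh)^{1/2}}\le\frac{CU_k^2}{t_k}.$$

Since $J$ is quadratic in $u$, the constant in (3.4) is independent of the mass. Acceptance now follows from (4.3).

Therefore $s_k\ge\min(s_{k-1}/\zeta,\;ct_k/U_k^2)$. Put $\lambda_k=s_kU_k^2/t_k$. Using $t_k/t_{k-1}=1+\lambda_{k-1}/U_{k-1}^2$, we obtain $\lambda_k\ge\min(\lambda_{k-1}/\sqrt\zeta,\,c)$ for large $k$. Thus $\lambda_k$ is bounded away from zero, and

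$$\log t_{k+1}-\log t_k\ge c/\log t_k.$$

It follows that $\log t_k\ge c\sqrt k$, and so $J_k\le Ck^{-1/4}$. □

## 9. Conclusion

For problems with one nonnegative, unbounded control entering the dynamics affinely, the tail of the initial density decides whether the SQH-KL scheme with a quadratic descent test always attains the balance law along a subsequence. The same integral governs both directions. When $\int^\infty\mathrm d\theta/\Lambda(\theta)$ diverges, a persistent violation of the balance law would require an infinite decrease of the cost. When it converges, a sharp impulse can travel only a short distance. Gaussian initial densities can therefore produce impulses at wrong times, while a doubly exponential density combined with the adaptive weight solves the model problem at an algebraic rate.

The maximum condition was obtained assuming convergence of the mean controls and, inside jumps, monotonicity of $\omega$. We have not removed these hypotheses. The case of several noncommuting controls, for which (4.5) is not available, remains open.
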